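# How many evaluations capture all local minimizers? A sharp transition at smoothness $2\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Morse function on $[-1,1]^n$ whose differentials of orders $1,\dots,m$ have operator norm at most $\kappa$, and whose Hessian eigenvalues at local minimizers are at least $\lambda$. Safey El Din, Scholten and Trélat compute all local minimizers of $f$ at precision $\varepsilon$ from evaluations when $m$ grows linearly with $n$, and leave the dependence of the cost on $n$ open. We study the number of evaluations needed when no spurious point may be returned, assuming that $\varepsilon\le 1/4$, $\kappa/\lambda\to\infty$ and $\ln(\kappa/(\lambda\varepsilon))=o(\sqrt n)$. Let $m/\sqrt n\to c$. If $0<c<2$, this number is $e^{\Theta(n)}$. If $c>2$, it is $n^{(\theta(c)/2+o(1))\sqrt n}$, where $\theta$ is given explicitly by elliptic integrals. Under the smoothness assumption of these authors, it is
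$$n^{\left(\frac12+\frac1\pi+o(1)\right)\sqrt n}.$$
The lower bounds hold for randomized algorithms that read arbitrary linear functionals, and for functions with a single critical point. The same asymptotics hold for uniform approximation at fixed accuracy.

## 1. Introduction

**Problem statement and regularity assumptions.** We use the setting of [12]. Let $\mathscr K=[-1,1]^n$, with the Euclidean distance, and let $3\le m\le\infty$. A function $f\in\mathscr C^m(\mathscr K)$ is *$\kappa$-regular* if the operator norms of its differentials satisfy
$$\|\mathrm d^jf(x)\|\le\kappa\qquad\text{for all }x\in\mathscr K,\ 1\le j\le m .$$
We write $\mathsf{locmin}(f)$ for the set of interior local minimizers. The class $\mathscr C^{m,\kappa}_\lambda$ consists of the $\kappa$-regular functions whose critical points are interior and nondegenerate, and whose Hessian eigenvalues on $\mathsf{locmin}(f)$ are at least $\lambda$. A finite set $\mathscr E$ *captures* $\mathsf{locmin}(f)$ at precision $\varepsilon$ if every point of $\mathsf{locmin}(f)$ is within distance $\varepsilon$ of $\mathscr E$.

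In [12], such a set is obtained from a least-squares polynomial approximant, under the assumption $m\ge\beta n+1$ with $\beta\simeq0.79$. The cost is analyzed for fixed $n$. We ask how few evaluations can suffice as $n$ grows, and how much smoothness this requires.

A grid of $\lceil\sqrt n/\varepsilon\rceil^n$ points captures $\mathsf{locmin}(f)$ without any evaluation, so the output must be constrained. We forbid spurious points.

**Problem 1.** Given evaluations of $f\in\mathscr C^{m,\kappa}_\lambda$, compute a set $\mathscr E$ that captures $\mathsf{locmin}(f)$ at precision $\varepsilon$, and such that each point of $\mathscr E$ is within distance $\varepsilon$ of a local minimizer of $f$ on the closed cube.

Let $N^\star$ be the least $N$ such that some adaptive randomized algorithm, using at most $N$ exact evaluations, solves Problem 1 with probability at least $2/3$ for every $f$. Algorithms are assumed measurable. All parameters may depend on $n$, and asymptotic statements refer to $n\to\infty$.

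**Overall methodology.** Consider a random diagonal of the cube. It has half-length $R=\sqrt n$, and any $e^{o(n)}$ given sample points project, with high probability, within distance $o(R)$ of its midpoint. This suggests a univariate question. If $g$ and its first $m$ derivatives are bounded on $[-R,R]$, how many derivatives at $0$ are needed to predict $g(R)$?

We answer it by potential theory. For $m\simeq cR$ with $c>2$, the number is about $\theta(c)R$. For $c<2$, even all $m$ derivatives are not enough. The prediction formula yields an algorithm. The functions on which prediction fails yield wells near the vertices of the cube, which we hide under a small Gaussian field.

**Main results.** Let $\mathsf K(k)$ and $\mathsf E(k)$ be the complete elliptic integrals of modulus $k$. We define $\theta$ on $(2,\infty)$ by
$$c=1+\frac2\pi\mathsf K(k),\qquad \theta(c)=1+\frac2\pi\,\frac{\mathsf E(k)-(1-k)\mathsf K(k)}{k},\qquad 0<k<1,\tag{1}$$
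and we set $\theta(2)=2$ and $\theta(\infty)=1+2/\pi$. This function is continuous and decreasing on $[2,\infty]$ (see Section 2.1).

**Theorem 1.** *Assume that $m/\sqrt n\to c\in(0,\infty]$, that $\varepsilon\le1/4$, that $\kappa/\lambda\to\infty$, and that $\ln(\kappa/(\lambda\varepsilon))=o(\sqrt n)$.*

1. *If $c<2$, then $N^\star=e^{\Theta(n)}$.*
2. *If $c>2$, then $N^\star=n^{(\theta(c)/2+o(1))\sqrt n}$.*

*In particular, if $m\ge\beta n+1$, then $N^\star=n^{(1/2+1/\pi+o(1))\sqrt n}$.*

Both halves hold in stronger forms. The lower bound tolerates spurious points, as long as the output is smaller than the full grid by a factor $C^n$.

**Theorem 2.** *Assume that $m/\sqrt n\to c\in(0,\infty]$, and let $\delta>0$. There exists $\gamma>0$ such that the following holds for large $n$. Let $\lambda\le\gamma\kappa$, let $n^{-1/2}\le\varepsilon\le1/4$, and let*
$$N\le e^{\gamma n}\ \text{ if }c<2,\qquad N\le n^{(\theta(c)/2-\delta)\sqrt n}\ \text{ if }c\ge2 .$$
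*Consider a randomized algorithm that reads the exact values of $N$ adaptively chosen linear functionals of $f$ and returns at most $(\gamma\sqrt n/\varepsilon)^n$ points. Then there is an $f\in\mathscr C^{m,\kappa}_\lambda$ with exactly one critical point, which is its global minimizer, such that the output captures this point at precision $\varepsilon$ with probability at most $3/\sqrt n$.*

The upper bound is deterministic and nonadaptive, and it tolerates noise.

**Theorem 3.** *Assume that $m/\sqrt n\to c\in(2,\infty]$, and let $\delta>0$. There exist $A,\gamma>0$ such that the following holds for large $n$ and some $d\le(\theta(c)+\delta)\sqrt n$. From the values of any $\kappa$-regular $f$ at $\binom{n+d}{d}$ fixed points, each known up to an error $\kappa n^{-A\sqrt n}$, a fixed linear map produces a polynomial $w$ of degree at most $d$ with*
$$\|\mathrm d^i(w-f)(x)\|\le\kappa e^{-\gamma\sqrt n}\qquad\text{for all }x\in\mathscr K,\ i=0,1,2 .$$

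**Corollary 4.** *Fix $\epsilon\in(0,1)$ and let $m/\sqrt n\to c\in(0,\infty]$. Consider uniform approximation within $\epsilon$ of the functions satisfying $\|\mathrm d^jf\|\le1$ on $\mathscr K$ for $0\le j\le m$. The number of queries needed obeys (1) and (2) of Theorem 1. This holds for evaluations and for arbitrary linear functionals, and for deterministic algorithms as well as randomized ones with success probability $2/3$.*

We make three comments.

First, in this range of parameters, smoothness $(2+\delta)\sqrt n$ removes the exponential number of evaluations and smoothness $(2-\delta)\sqrt n$ does not. No amount of smoothness lowers the constant $\frac12+\frac1\pi$.

Second, the degree and the noise level are constrained as well. Least-squares approximants of degree $(1+\frac2\pi-\delta)\sqrt n$ fail for small $\varepsilon$ and $\lambda/\kappa$, whatever the number of samples (Remark 12). The noise prescribed in [12] is exponentially small in $n$. Theorem 3 needs only $O(\sqrt n\ln n)$ bits of accuracy, and this order is optimal for its number of evaluations (Remark 13).

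Third, we count evaluations only, and we claim no subexponential running time. At $c=2$ we prove only the lower bound.

**Related works.** The closest results concern uniform approximation, on the cube of side $1$.

For fixed $m$ and small fixed accuracy, Krieg [7] showed that $e^{O(n)}n^{n/2}$ evaluations are sufficient, and that deterministic algorithms need as many up to a factor $e^{O(n)}$. For $m=\infty$, Vybíral [13] obtained subexponential bounds from the Taylor polynomial at the center and asked for lower bounds; see also [5] for integration. Kunsch [9, Corollary 2.20 and Theorem 2.21] placed the complexity for $m=\infty$ and small fixed accuracy between $2^{\lfloor\sqrt n/3\rfloor-1}$ and $\exp(e\sqrt n\ln(n+1))$. On $\mathscr K$, Corollary 4 shows that the logarithm is necessary, finds the exact constant in the exponent, and locates the transition between the two regimes.

Krieg [8] recently bounded the error of randomized global optimization from below by Bernstein widths. That result concerns convex symmetric classes and loses a factor $N$ in the error, so it does not give Theorem 2.

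Several of our tools are borrowed. The sampling grid is Vybíral's. Ridge functions along random diagonals are used for lower bounds by Doerr and Mayer [3]. Gaussian priors are used by Heinrich [4] and Kunsch [9], and our entropy computation follows the adaptive sensing argument of Arias-Castro, Candès and Davenport [1]. Pritsker and Varga [10] developed the potential theory of approximation by $e^{-nz}P_n(z)$; the critical radius $1/2$ for discs in that theory corresponds to our constant $2$. Writing an extremal potential as a superposition of Green functions is an idea of Buyarov and Rakhmanov [2].

## 2. The univariate problem

We write $\|g\|_M=\sup_{0\le j\le M}\sup_x\|\mathrm d^jg(x)\|$, where $x$ ranges over the domain of $g$. We also write $\operatorname{sinc}t=(\sin t)/t$ and $\ln^+=\max(\ln,0)$.

### 2.1 An explicit potential

Set $\mathsf a_j=4^{-j}\binom{2j}{j}$ and $\nu(q)=\sum_{j\ge1}2j\,\mathsf a_j^2q^{2j-2}$. The classical expansions
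$$\tfrac2\pi\mathsf K(k)=\sum_{j\ge0}\mathsf a_j^2k^{2j},\qquad \tfrac2\pi\big(\mathsf K(k)-\mathsf E(k)\big)=\sum_{j\ge1}\tfrac{2j}{2j-1}\mathsf a_j^2k^{2j}$$
turn (1) into
$$c=2+\int_0^kq\,\nu(q)\,\mathrm dq,\qquad\theta(c)=c-\int_0^k\nu(q)\,\mathrm dq .\tag{2}$$
This includes $c=2$, for $k=0$. It shows that $c$ increases with $k$ and that $\theta$ decreases. Continuity at $c=\infty$ follows from $\mathsf E(1)=1$ and $(1-k)\mathsf K(k)\to0$.

**Lemma 5.** *For each $c\in[2,\infty]$ there are $b\in[1,\infty]$, with $b=1$ if $c=\infty$, and a continuous function $V$ on $\mathbb C$, with $V(\bar s)=V(s)$ and $V(s)=|\operatorname{Re}s|$ for $|s|\le1$, such that:*

- (a) *$V$ is harmonic outside $\Sigma=\{|s|\le1\}\cup\{i\omega:\omega\in\mathbb R,\ |\omega|\le b\}$, and $V(s)-\theta(c)\ln|s|$ has a finite limit at infinity;*
- (b) *$V(s)-\operatorname{Re}s=o(|s|-1)$ as $s\to1$ with $|s|>1$.*

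*If $c<\infty$, then moreover:*

- (c) *$V$ is subharmonic in $|s|>1$, and $V(i\omega)\le c\ln|\omega|$ for real $|\omega|\ge1$, with equality when $|\omega|\le b$;*
- (d) *$V(s)-|\operatorname{Re}s|\ge-O((|s|-1)^2)$ as $|s|\downarrow1$.*

*Proof.* Let $c<\infty$, with $k\in[0,1)$ given by (2). The map $J(s)=(s-1/s)/(2i)$ sends $|s|>1$ conformally onto $\mathbb C\setminus[-1,1]$, and $J(i\omega)=(\omega+1/\omega)/2$. Define $b$ by $J(ib)=1/k$. Let $G(\xi)=\ln|\xi+\sqrt{\xi^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by $0$. For $|s|\ge1$, put
$$V(s)=c\ln|s|+|\operatorname{Re}(1/s)|-\int_0^kG(qJ(s))\,\nu(q)\,\mathrm dq .$$
The integral is nonnegative and vanishes when $J(s)\in[-1/k,1/k]$. This gives continuity on the unit circle and the assertions about $V(i\omega)$. For $|\xi|\ge1$ we have $\ln q\le G(q\xi)-\ln|\xi|\le\ln3$. Dominated convergence and (2) then give the limit at infinity.

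We compute the distributional Laplacian in the variable $\xi=J(s)$. Since $|\operatorname{Re}(1/s)|=|\operatorname{Im}(\xi-\sqrt{\xi^2-1})|$, it is a measure on the real points $|x|>1$. Its density is even, and for $x>1$ it equals
$$2\Big(\frac{x}{\sqrt{x^2-1}}-1\Big)-2\int_0^{\min(k,1/x)}\frac{q\,\nu(q)}{\sqrt{1-q^2x^2}}\,\mathrm dq .$$
Wallis' formula $\int_0^1y^{2j-1}(1-y^2)^{-1/2}\mathrm dy=1/(2j\mathsf a_j)$ gives
$$\int_0^{1/x}\frac{q\,\nu(q)}{\sqrt{1-q^2x^2}}\,\mathrm dq=\sum_{j\ge1}\mathsf a_jx^{-2j}=\frac{x}{\sqrt{x^2-1}}-1 .$$
So the density is nonnegative, and it vanishes for $x\ge1/k$. This proves (a) and (c).

For $|\xi|<1$ we have $G(\xi)=|\operatorname{Im}\arcsin\xi|$. Since $k<1$, expanding at $s=re^{i\varphi}$ gives, uniformly in $\varphi$,
$$V(s)-|\operatorname{Re}s|=(r-1)\Big(c-2|\cos\varphi|-\int_0^k\frac{q|\cos\varphi|\,\nu(q)}{\sqrt{1-q^2\sin^2\varphi}}\,\mathrm dq\Big)+O((r-1)^2).$$
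By (2), the bracket is nonnegative and vanishes at $\varphi=0$. This proves (b) and (d).

For $c=\infty$ and $|s|\ge1$, put
$$V(s)=\Big(1+\frac2\pi\Big)\ln|s|+\frac2\pi\operatorname{Re}\Big[\Big(s+\frac1s\Big)\arctan\frac1s\Big],$$
extended by continuity at $\pm i$. On the unit circle, $\operatorname{Re}\arctan(1/s)=\frac\pi4\operatorname{sign}(\operatorname{Re}s)$, so $V=|\operatorname{Re}s|$ there. Property (a) is clear. The formula is smooth near $s=1$, where its radial derivative is $1+\frac2\pi-\frac2\pi=1$. This gives (b). ∎

### 2.2 Functions that are flat at the origin

**Proposition 6.** *Let $c\in[2,\infty]$ and $\delta\in(0,1)$. There exists $\gamma>0$ with the following property. Let $R>0$, and let $0\le d\le M$ be integers with $d\le(\theta(c)-\delta)R$ and $M\le(c-\delta)R$; if $c=\infty$, we allow $M=\infty$. For all $a\in(0,1/2]$ and $t_0\ge(1-\gamma)R$, there is a real $g\in\mathscr C^M([-R,R])$ such that*
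$$g(0)=\dots=g^{(d)}(0)=0,\qquad\big\|g-\operatorname{sinc}(a(\cdot-t_0))\big\|_M\le\frac{2}{\gamma aR}.$$

*Proof.* Let $T(t)=\operatorname{sinc}(a(t-t_0))$. By the Hahn–Banach theorem, the distance from $T$ to the subspace $\{g(0)=\dots=g^{(d)}(0)=0\}$ is the maximum of $\ell(T)$ over the functionals $\ell(g)=\sum_{j\le d}p_jg^{(j)}(0)$ that satisfy $|\ell(g)|\le\|g\|_M$. Fix such an $\ell\ne0$ and put $P(s)=\sum p_js^j$.

Applying $\ell$ to the functions $\operatorname{Re}(e^{i\alpha+st})$ gives
$$|P(s)|\le e^{R|\operatorname{Re}s|}\quad(|s|\le1),\qquad|P(i\omega)|\le|\omega|^M\quad(|\omega|\ge1,\ M<\infty).$$
By Lemma 5(a) and (c), the function $R^{-1}\ln|P|-V+\delta\ln^+|s|$ is nonpositive on $\Sigma$. Outside $\Sigma$ it is subharmonic and bounded above. The maximum principle for such functions allows one exceptional boundary point, here $\infty$ [11, Section 3.6]. Hence this function is nonpositive everywhere.

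Let $U=R^{-1}\ln|P|-\operatorname{Re}s$. By Lemma 5(b), we have $U\le-\frac\delta2\ln^+|s|$ on a domain $\Omega$, which is the union of the half-disc $\{|s|<1,\operatorname{Re}s>0\}$ and a small open disc centered at $1$. This domain depends only on $c$ and $\delta$. Fix a closed disc $D\subset\Omega\cap\{|s|>1\}$. Then $U\le0$ on $\Omega$ and $U\le-\gamma_0$ on $D$, for a constant $\gamma_0>0$.

Let $H$ be the harmonic function on $\Omega\setminus D$ with boundary values $\gamma_0$ on $\partial D$ and $0$ on $\partial\Omega$. Then $U\le-H$. By Hopf's lemma and compactness, there is $\gamma>0$ such that $H(s)\ge2\gamma\operatorname{Re}s$ for $|s|\le1/2$ and $\operatorname{Re}s\ge0$. On this half-disc, therefore,
$$|P(s)|\le e^{(1-2\gamma)R\operatorname{Re}s}.$$
Finally, $\ell(T)=\frac1{2ia}\int_{-ia}^{ia}P(s)e^{-st_0}\,\mathrm ds$. Moving the path to the right semicircle gives
$$|\ell(T)|\le\frac12\int_{-\pi/2}^{\pi/2}e^{-\gamma aR\cos\varphi}\,\mathrm d\varphi\le\frac{\pi}{2\gamma aR}.\qquad∎$$

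### 2.3 A prediction formula

We use Hörmander's theorem [6, Theorem 4.4.2] in one variable. If $\psi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\psi}<\infty$, then $\bar\partial U=F$ has a solution with
$$\int|U|^2e^{-\psi}(1+|s|^2)^{-2}\le\int|F|^2e^{-\psi}.$$

**Proposition 7.** *Let $2<c<\infty$ and $\delta>0$. There exists $\gamma>0$ such that, for large $R$, there is a real polynomial $P(s)=\sum p_js^j$ of degree at most $(\theta(c)+2\delta)R$, with $|p_j|\le2e^R$, satisfying*
$$\Big|g(R)-\sum_jp_jg^{(j)}(0)\Big|\le e^{-\gamma R}\|g\|_M\qquad\text{for all }g\in\mathscr C^M([-R,R]),$$
*where $M=\lceil(c+2\delta)R\rceil$.*

*Proof.* We first construct $P$. Put $W=V+\delta\ln^+|s|$. By Lemma 5(d), there is $r>1$ such that
$$W(s)\ge|\operatorname{Re}s|+\tfrac\delta2\ln^+|s|\qquad\text{for }|s|\le r^2 .$$
Thus $W$ touches the subharmonic function $|\operatorname{Re}s|$ from above along the unit circle. With Lemma 5(c), this shows that $W$ is subharmonic on $\mathbb C$. By Lemma 5(a), it is uniformly continuous.

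Let $0\le\chi\le1$ be smooth, equal to $1$ on $|s|\le r$ and supported in $|s|<r^2$. Solve $\bar\partial U=e^{Rs}\bar\partial\chi$ with $\psi=2RW$. In $L^2(e^{-2RW}(1+|s|^2)^{-2})$, the function $U$ has norm $O(r^{-\delta R/2})$, and the entire function $P=\chi e^{Rs}-U$ has norm $O(1)$. The mean value inequality on discs of radius $1/R$ gives, uniformly in $s$,
$$|P(s)|\le e^{o(R)}(1+|s|^2)e^{RW(s)}\quad(s\in\mathbb C),$$
$$|e^{Rs}-P(s)|\le e^{o(R)}r^{-\delta R/2}e^{RW(s)}\quad(|s|\le\sqrt r).$$
Both bounds persist if we replace $P$ by $(P(s)+\overline{P(\bar s)})/2$, so we may assume that $P$ is real.

The first bound shows that $P$ is a polynomial of degree at most $(\theta(c)+\delta)R+2$, and that
$$|P(i\omega)|\le e^{o(R)}|\omega|^{(c+\delta)R+2}\qquad(|\omega|\ge1).\tag{3}$$
The second gives constants $r_1>1$ and $\gamma_1>0$ such that $\Delta(s)=e^{Rs}-P(s)$ satisfies
$$|\Delta(s)|\le e^{-\gamma_1R}e^{R|\operatorname{Re}s|}\qquad(|s|\le r_1).\tag{4}$$
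Cauchy's inequalities on the unit circle give $|p_j|\le2e^R$.

Now let $\|g\|_M\le1$. For $|T|\le R$, define
$$S_T(s)=\sum_{j<M}\frac{g^{(j)}(T)}{s^{j+1}},\qquad A_T(s)=\int_0^Te^{-st}g(t)\,\mathrm dt,\qquad B_T(s)=\int_0^Te^{-st}g^{(M)}(t)\,\mathrm dt .$$
Differentiating $e^{-sT}S_T$ in $T$ shows that $S_0=e^{-sT}S_T+A_T-s^{-M}B_T$. Taking residues, with $T=R$, we get
$$2\pi i\Big(g(R)-\sum_jp_jg^{(j)}(0)\Big)=\oint_{|s|=r_1}\big(\Delta S_0+e^{Rs}s^{-M}B_R\big)\,\mathrm ds .$$
On the semicircle $\pm\operatorname{Re}s\ge0$, the same identity with $T=\pm R$ writes the integrand as
$$\Delta e^{\mp Rs}S_{\pm R}\;+\;\Delta A_{\pm R}\;+\;Ps^{-M}B_{\pm R}\;+\;s^{-M}e^{Rs}(B_R-B_{\pm R}).$$
We bound the four terms in turn.

- The first is at most $Me^{-\gamma_1R}$, by (4).
- The second is entire, so we move its path to $[-ir_1,ir_1]$. There it is at most $Re^{-\gamma_1R}$.
- In the half-plane $\pm\operatorname{Re}s\ge0$ we have $|B_{\pm R}|\le R$, and $\deg P\le M-2$. So we move the path of the third term to the rays $\{i\omega:|\omega|\ge r_1\}$. By (3), its integral is at most $e^{o(R)}r_1^{-\delta R}$.
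- The fourth vanishes on the right semicircle. On the left one it equals $s^{-M}\int_{-R}^Re^{s(R-t)}g^{(M)}(t)\,\mathrm dt$, which is at most $2Rr_1^{-M}$.

All four contributions are exponentially small in $R$. ∎

**Remark 8.** Consider a chain of $M$ integrators starting at rest, with the control and all states bounded by $1$. Propositions 6 and 7 show that the least time to reach a fixed position in $(0,1)$ is asymptotic to $M/2$. To apply Proposition 7, extend the trajectory by zero to negative times. Taylor's formula gives only the lower bound $(1-o(1))M/e$.

## 3. Proof of Theorem 2

In this section $R=\sqrt{n-1}$ and $\mathscr K'=[-1,1]^{n-1}$. Constants depend only on $c$ and $\delta$, and $n$ is large. By Banach's theorem on symmetric multilinear forms, $\|\mathrm d^jf(x)\|$ is the maximum of $|\mathrm d^jf(x).h^j|$ over $\|h\|\le1$.

We begin with bumps near the vertices. For $\gamma_0>0$, let
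$$\mathscr Q=\{z\in\mathbb R^{n-1}:1-2\gamma_0\le|z_i|\le1-\gamma_0\text{ for all }i\}.$$
For $z\in\mathscr Q$, let $u_z=\operatorname{sign}(z)/R$, which is a unit vector.

**Lemma 9.** *There are constants $a,\gamma_0\in(0,1/4]$ and $\rho\in(0,1)$, and functions $B_z\in\mathscr C^{m+1}(\mathscr K')$ for $z\in\mathscr Q$, such that:*

- (a) *$\|B_z-b_z\|_2=O(1/R)$, where $b_z(x)=\operatorname{sinc}(a\langle u_z,x-z\rangle)\operatorname{sinc}(a\|x-z\|)$;*
- (b) *$\|\mathrm d^jB_z(x)\|\le(1+O(1/R))\rho^j$ for $0\le j\le m+1$;*
- (c) *if $z$ is obtained from a fixed point of $\mathscr Q$ by independent uniform sign changes, then*
$$\mathbb E\,|\mathrm d^jB_z(x).h^j|^2\le\mu\rho^{2j}\qquad(x\in\mathscr K',\ \|h\|\le1,\ 0\le j\le m).$$

*Here $\mu=e^{-\gamma_0n}$ if $c<2$, and $\mu=n^{-(\theta(c)-\delta)\sqrt n/2}$ if $c\ge2$.*

*Proof.* Let $\rho_0\in[1/2,1)$ be chosen below, and put $a=(1-\rho_0)/2$ and $\rho=\rho_0+a$. Write $u=u_z$. The number $t_0=\langle u,z\rangle$ lies in $[(1-2\gamma_0)R,R]$ and is invariant under sign changes of $z$. We will construct $g$, depending on $z$ only through $t_0$, such that for some $M\ge m+1$,
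$$\big|g^{(l)}(t)-\partial_t^l\operatorname{sinc}(a(t-t_0))\big|\le C\rho_0^l/R\qquad(|t|\le R,\ l\le M).\tag{5}$$
In particular, $|g^{(l)}|\le(1+C/R)\rho_0^l$. We then set
$$B_z(x)=g(\langle u,x\rangle)\operatorname{sinc}(a\|x-z\|).$$

Along a line, the second factor has the form $\operatorname{sinc}(a\sqrt{t^2+r^2})$. This is the average of $e^{ia(t\omega_1+r\omega_2)}$ over the unit sphere of $\mathbb R^3$. So the $j$-th differential of this factor has norm at most $a^j$, and Leibniz's rule gives (a) and (b). It also gives (c), provided that
$$|g^{(l)}(\langle u,x\rangle)\langle u,h\rangle^l|\le2\rho_0^l\,\Phi\quad\text{for all }l\le m,\qquad\text{with}\quad4\,\mathbb E\,\Phi^2\le\mu .\tag{6}$$

*Case $c\ge2$.* If $c<\infty$, choose $c'>c$, $\delta'\in(0,1)$ and $\rho_0$ such that
$$\rho_0(c'-\delta')>c,\qquad\rho_0(\theta(c')-\delta')>\theta(c)-\delta .$$
If $c=\infty$, take $c'=\infty$ and impose only the second inequality. Apply Proposition 6 with parameters $c'$, $\delta'$, $\rho_0R$, $a/\rho_0$, $\rho_0t_0$, and with the largest admissible $d$ and $M$. This is possible if $\gamma_0$ is small. Composing the result with $t\mapsto\rho_0t$ gives (5).

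For $l\le d$, Taylor's formula at $0$ yields
$$|g^{(l)}(t)|\le2\rho_0^d\frac{|t|^{d-l}}{(d-l)!}\le2\rho_0^l\,e^R(|t|/R)^{d-l}.\tag{7}$$
Hence the first part of (6) holds, for $l\le d$ and also for $l>d$, with
$$\Phi=e^R\max\big(|\langle u,x/R\rangle|,|\langle u,h\rangle|\big)^d .$$
Khintchine's inequality gives $\mathbb E\langle u,y\rangle^{2d}\le(2d/R^2)^d$ for $\|y\|\le1$. Since $d\le2R$, we obtain $\mathbb E\,\Phi^2\le e^{O(R)}n^{-d/2}$. As $\lim d/\sqrt n>\theta(c)-\delta$, this proves (6).

*Case $c<2$.* Choose $\delta'\in(0,1/4]$ and $\rho_0$ with $(2-\delta')(1-\delta')\rho_0>c$, and put $R'=(1-\delta')\rho_0R$. Apply Proposition 6 with parameters $2$, $\delta'$, $R'$, $a/\rho_0$, $\rho_0(t_0-\delta'R)$, and with $d=M=\lfloor(2-\delta')R'\rfloor$. Again this is possible for small $\gamma_0$. Call the result $\tilde g$, and set
$$g(t)=\tilde g(\rho_0(t-\delta'R))\ \text{ for }t\ge\delta'R,\qquad g(t)=0\ \text{ otherwise}.$$
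This function is $\mathscr C^M$ because $d=M$. For $t\le\delta'R$, estimate (5) follows from $|t-t_0|\ge R/4$ and $|\operatorname{sinc}^{(l)}(t)|\le2/|t|$.

Take for $\Phi$ the indicator of $\langle u,x\rangle\ge\delta'R$. Hoeffding's inequality gives $\mathbb E\,\Phi^2\le e^{-\delta'^2R^2/2}$, which proves (6) for small $\gamma_0$. ∎

The remaining coordinate turns a bump into a function with a single critical point. Write the points of $\mathscr K$ as $(y,x)$ with $x\in\mathscr K'$. Put $r=\min(\gamma_0/2,a^2/6)$, and define $\sigma\in(0,1/3)$ by $1-3\sigma=\sup_{t\ge ar}|\operatorname{sinc}t|$. For $\zeta=(y_0,z)\in[-\frac14,\frac14]\times\mathscr Q$, set
$$f_0=y+\frac\sigma2y^2,\qquad q_\zeta=3+(1+\sigma y_0)(y-y_0),\qquad\phi_\zeta=-q_\zeta(y)B_z(x).$$
Note that $1\le q_\zeta\le5$ on $[-1,1]$.

**Lemma 10.** *There are constants $\lambda_0,C_0>0$ such that every $f$ with $\|f-f_0-\phi_\zeta\|_2\le1/R$ has exactly one critical point in $\mathscr K$. This point is interior, lies within $C_0/R$ of $\zeta$, is the global minimizer, and has Hessian eigenvalues at least $\lambda_0$. Every other local minimizer of $f$ on $\mathscr K$ lies in the face $y=-1$.*

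*Proof.* By Lemma 9(a), we have $\|f-F\|_2=O(1/R)$, where
$$F=f_0-q_\zeta b_z=F(\zeta)+\frac\sigma2(y-y_0)^2+q_\zeta(y)\big(1-b_z(x)\big).\tag{8}$$
The function $b_z$ attains its maximum $1$ at $z$, with Hessian $-\frac{a^2}3(I+u_zu_z^{T})$, and its third differential has norm at most $1$. For $\|x-z\|\le r$, its Hessian is therefore at most $-\frac{a^2}6I$, and $\|\nabla b_z(x)\|\ge\frac{a^2}6\|x-z\|$. For $\|x-z\|\ge r$, we have $1-b_z\ge3\sigma$, and so
$$\partial_yF=\sigma(y-y_0)+(1+\sigma y_0)(1-b_z)\ge\sigma .$$

Let $(y,x)$ be a critical point of $f$, or a local minimizer on $\mathscr K$ with $y>-1$. Then $\partial_yf\le0$ there, so $\|x-z\|<r$. Thus $x$ is interior to $\mathscr K'$ and $\nabla_xf=0$, which forces $\|x-z\|=O(1/R)$. It follows that $\partial_yf=\sigma(y-y_0)+O(1/R)$. This excludes $y=1$, so $\partial_yf=0$ and $|y-y_0|=O(1/R)$. Hence $(y,x)$ is a critical point within $O(1/R)$ of $\zeta$.

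The Hessian of $F$ at $\zeta$ is block diagonal, with blocks $\sigma$ and $a^2(I+u_zu_z^T)$, and $\mathrm d^3F$ is bounded. So the Hessian of $f$ is at least $\lambda_0I$ on an interior ball of constant radius centered at $\zeta$. This gives uniqueness. By (8), $F-F(\zeta)$ exceeds a positive constant outside this ball. The global minimizer of $f$ therefore lies in the ball, and it is a critical point. ∎

A single exact evaluation may distinguish $f_0+\phi_\zeta$ from $f_0$. We prevent this by adding a small random combination of all the $\phi_\zeta$.

**Lemma 11.** *Let $(\phi_\zeta)_{\zeta\in\mathscr Z}$ be any family of $L\le n^{O(n)}$ functions in $\mathscr C^{m+1}(\mathscr K)$. Assume that, for some constants $C$ and $\rho_1<1$, all $x\in\mathscr K$ and all $\|h\|\le1$,*
$$\|\mathrm d^j\phi_\zeta(x)\|\le C\rho_1^j\quad(j\le m+1),\qquad\frac1L\sum_\zeta|\mathrm d^j\phi_\zeta(x).h^j|^2\le C\mu\rho_1^{2j}\quad(j\le m).$$
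*Let $\tau^2=n^{-5}/\mu$ and $Z=\tau L^{-1/2}\sum_\zeta\xi_\zeta\phi_\zeta$, where the $\xi_\zeta$ are independent standard Gaussian variables. Then:*

- (a) *$\|Z\|_m\le1/R$ with probability $1-o(1)$;*
- (b) *for any fixed $f_0$ and any algorithm reading $N\le n^{-6}/\mu$ linear functionals, the total variation distance between the laws of its outputs on $f_0+Z$ and on $f_0+\phi_\zeta+Z$ is at most $n^{-1/2}$ on average over $\zeta$.*

*Proof.* (a) With probability at least $1-1/n$, we have $\sum|\xi_\zeta|\le nL$. On this event the maps $(x,h)\mapsto\mathrm d^jZ(x).h^j$ are $n^{O(n)}$-Lipschitz, uniformly in $j\le m$. It then suffices to bound them by $1/(2R)$ on a fixed net of $e^{O(n^2\ln n)}$ points. Each value is a centered Gaussian variable of variance at most $Cn^{-5}\rho_1^{2j}$. The probability that some value exceeds $1/(2R)$ in modulus is thus at most
$$e^{O(n^2\ln n)}\sum_{j\ge0}2\exp\big(-n^4\rho_1^{-2j}/(8C)\big)=o(1).$$

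(b) Fix the internal randomness of the algorithm. Both inputs have the form $f_0+\tau L^{-1/2}\sum_{\zeta'}X_{\zeta'}\phi_{\zeta'}$. The vector $X$ is Gaussian with identity covariance, and its mean is $0$ or $\tau^{-1}L^{1/2}e_\zeta$.

The $i$-th query reveals $\langle\ell_i,X\rangle$, where $\ell_i\in\mathbb R^L$ depends on the earlier answers. After subtracting what is already known, we may assume that $\ell_i$ is zero or a unit vector orthogonal to $\ell_1,\dots,\ell_{i-1}$. In the latter case the answer has conditional law $\mathcal N(\langle\ell_i,\mathbb EX\rangle,1)$.

By the chain rule, the relative entropy of the first transcript with respect to the second is
$$\frac L{2\tau^2}\,\mathbb E_0\sum_{i\le N}\langle\ell_i,e_\zeta\rangle^2 ,$$
where $\mathbb E_0$ refers to the input $f_0+Z$. Its average over $\zeta$ is at most $N/(2\tau^2)\le1/(2n)$. Pinsker's and Jensen's inequalities give the claim. ∎

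We can now prove Theorem 2. Let $\varepsilon'=\varepsilon+C_0/R$, so that $\varepsilon'\le1/3$ and $\varepsilon'=O(\varepsilon)$. Take a maximal $3\varepsilon'$-separated subset of $[-\frac14,\frac14]\times[1-2\gamma_0,1-\gamma_0]^{n-1}$. Let $\mathscr Z$ be its orbit under sign changes of the last $n-1$ coordinates.

The set $\mathscr Z$ is still $3\varepsilon'$-separated, and it has at most $n^{O(n)}$ points. A ball of radius $t$ has volume at most $(5t/\sqrt n)^n$. By maximality, for small enough $\gamma$,
$$|\mathscr Z|\ge\tfrac12(2\gamma_0)^{n-1}\Big(\frac{\sqrt n}{15\varepsilon'}\Big)^n\ge\Big(\frac{2\gamma\sqrt n}\varepsilon\Big)^n .$$
By Lemma 9 and Leibniz's rule, the functions $\phi_\zeta=-q_\zeta B_z$ satisfy the assumptions of Lemma 11 for any fixed $\rho_1\in(\rho,1)$. For small $\gamma$, the bound on $N$ in the theorem implies $N\le n^{-6}/\mu$.

Draw $\zeta$ uniformly from $\mathscr Z$, independently of $Z$, and let $f=f_0+\phi_\zeta+Z$. When $\|Z\|_m\le1/R$, Lemma 10 applies and $f\in\mathscr C^{m,\kappa_0}_{\lambda_0}$ for a constant $\kappa_0$. By scaling we may assume $\kappa=\kappa_0$. Taking $\gamma\le\lambda_0/\kappa_0$ then gives $f\in\mathscr C^{m,\kappa}_\lambda$.

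An output comes within $\varepsilon'$ of at most a fraction $2^{-n}$ of $\mathscr Z$. On the input $f_0+Z$, the output is independent of $\zeta$. By Lemma 11(b), the output on $f$ therefore comes within $\varepsilon'$ of $\zeta$ with probability at most $2^{-n}+n^{-1/2}$.

By Lemma 11(a), there is a realization of $(\zeta,Z)$ with $\|Z\|_m\le1/R$ for which this probability is at most $3/\sqrt n$. An output that captures the critical point of this $f$ must come within $\varepsilon'$ of $\zeta$. This proves Theorem 2. ∎

**Remark 12.** A least-squares approximant $w$ of degree $d$, built from exact samples at points chosen independently of $f$, is determined by $\binom{n+d}d$ linear functionals of $f$. If $w$ has finitely many critical points in $\mathscr K$, as required in [12], then it has at most $d^n$ interior local minimizers. This follows by adding a small generic linear form and using Bézout's bound.

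So Theorem 2 applies when $c\ge2$, $d\le(\theta(c)-3\delta)\sqrt n$, $\lambda\le\gamma\kappa$ and $\varepsilon=\min(\gamma/2,1/4)$. For some $f$, the local minimizers of $w$ then capture $\mathsf{locmin}(f)$ in the sense of [12] with probability $o(1)$, however many samples are used.

**Remark 13.** Let $c\ge2$ and $\lambda\le\gamma\kappa$. Suppose that evaluations carry adversarial errors of size $\kappa n^{-\alpha\sqrt n}$, with fixed $0<\alpha<1/4$. Apply Lemma 9 with $\delta=1/10$, so that $d\ge\frac32\sqrt n$. By (7), $|\phi_\zeta(y,x)|$ is below the noise level unless $|\langle u_z,x\rangle|\ge Rn^{-\alpha}$. For fixed $x$, this event has probability at most $2\exp(-R^2n^{-2\alpha}/2)$.

An evaluation program for $f_0+\phi_\zeta$ may return $f_0$ outside this event. By a union bound over the queries, locating the minimizer within $1/4$ takes $\exp(\Omega(n^{1-2\alpha}))$ evaluations. This is far more than in Theorem 3.

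## 4. Algorithms and complexity

In this section $R=\sqrt n$, and we scale so that $\kappa=1$ and $\lambda\le1$.

### 4.1 Subroutines and algorithm description

Assume that $c>2$. Choose a finite $c'>2$ and $\delta'\in(0,1/4)$ such that
$$c'+4\delta'<c,\qquad\theta(c')+4\delta'<\theta(c)+\delta .$$
Let $(p_j)$ and $M$ be given by Proposition 7 for $(c',\delta')$. Put $d_0=\lfloor(\theta(c')+2\delta')R\rfloor$ and $d=d_0+\lceil\delta'R\rceil$. For large $n$ we have $M+2\le m$, $d<m$ and $d\le3R$. Let $\mathsf h=n^{-A_0}$ for a large integer constant $A_0$.

The algorithm runs three subroutines in succession.

- $\mathsf{Interpolate}$ evaluates $f$ at the $\binom{n+d}d$ points $\mathsf h\alpha$, where $\alpha\in\mathbb N^n$ and $|\alpha|\le d$. It returns the interpolating polynomial of degree at most $d$.
- $\mathsf{Filter}$ keeps the constant term, multiplies the homogeneous part of degree $j$ by $p_j\,j!\,R^{-j}$ for $1\le j\le d_0$, and discards the higher parts. We call the result $w$.
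- $\mathsf{Select}$ sets $\tau=\lambda\min(\varepsilon,\lambda)/30$ and takes a finite $\tau$-net of $\mathscr K$. It forms the set $\mathscr S$ of net points $y$ with $\|\nabla w(y)\|\le2\tau$ and $\nabla^2w(y)\succeq(\lambda-2\tau)I$. It returns a maximal $\varepsilon/2$-separated subset of $\mathscr S$.

### 4.2 Correctness and complexity

*Proof of Theorem 3.* Let $T$ be the Taylor polynomial of $f$ of degree $d$ at $0$. Applied to $T$, $\mathsf{Filter}$ returns
$$w_0(x)=f(0)+\sum_{j=1}^{d_0}p_jR^{-j}\,\mathrm d^jf(0).x^j .$$
Fix $x\in\mathscr K$, a unit vector $h$ and $i\in\{1,2\}$. On $[-R,R]$, put $g(t)=(t/R)^i\,\mathrm d^if(tx/R).h^i$. Leibniz's rule gives
$$\|g\|_M\le(1+M/R)^2,\qquad g(R)=\mathrm d^if(x).h^i,\qquad\sum_jp_jg^{(j)}(0)=\mathrm d^iw_0(x).h^i .$$
For $i=0$, use $g(t)=f(tx/R)-f(0)$, for which $\|g\|_M\le R$. Proposition 7 then shows that $\|w_0-f\|_2$ is exponentially small in $R$.

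It remains to compare $w$ with $w_0$. Take $A=3A_0$, so that the noise is at most $\mathsf h^d$. At the nodes, the data differ from $T$ by a function $e$ with
$$|e|\le\mathsf h^d+\frac{(\mathsf hd)^{d+1}}{(d+1)!}\le2(3\mathsf h)^d .$$
By Newton's formula, the interpolant differs from $T$ by
$$\sum_{|\alpha|\le d}\Delta^\alpha e(0)\prod_i\binom{x_i/\mathsf h}{\alpha_i},$$
where $\Delta^\alpha$ denotes forward differences on the grid. There are at most $(n+1)^d$ terms, and $|\Delta^\alpha e(0)|\le2^d\max|e|$. In the variables $x/\mathsf h$, the coefficients of each product have absolute values summing to $1$.

In the variables $x$, the coefficients of degree at most $d_0$ therefore have total error at most $2(6n+6)^d\,\mathsf h^{d-d_0}$. The multipliers used by $\mathsf{Filter}$ are $e^{O(R)}$, and a monomial of degree at most $d$ has $\|\cdot\|_2\le d^2$ on $\mathscr K$. Hence
$$\|w-w_0\|_2\le n^{CR}\,n^{-A_0\delta'R}$$
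for an absolute constant $C$. Taking $A_0>(C+1)/\delta'$ completes the proof. ∎

**Lemma 14.** *Let $f\in\mathscr C^{m,1}_\lambda$. If the gradients and Hessians used by $\mathsf{Select}$ are within $\tau$ of those of $f$ at every net point, then its output solves Problem 1.*

*Proof.* Every point of $\mathsf{locmin}(f)$ is within $\tau$ of a net point, and this net point belongs to $\mathscr S$ by $1$-regularity. So the output captures $\mathsf{locmin}(f)$ at precision $\tau+\varepsilon/2\le\varepsilon$.

Conversely, let $y\in\mathscr S$. Then $\|\nabla f(y)\|\le3\tau$. On the convex set $\mathscr K\cap\{\|x-y\|\le\lambda/4\}$, the Hessian of $f$ is at least $(\lambda-3\tau-\lambda/4)I\succeq\frac\lambda2I$. Let $y^\star$ minimize $f$ on this set. Then
$$\tfrac\lambda2\|y-y^\star\|^2\le\langle\nabla f(y)-\nabla f(y^\star),y-y^\star\rangle\le\langle\nabla f(y),y-y^\star\rangle\le3\tau\|y-y^\star\| .$$
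Thus $\|y-y^\star\|\le\min(\varepsilon,\lambda)/5$. Since this is less than $\lambda/4$, the point $y^\star$ is a local minimizer of $f$ on $\mathscr K$. ∎

*Proof of Theorem 1.* The assumptions give $\tau=e^{-o(\sqrt n)}$. For $c>2$, Theorem 3 and Lemma 14 show that, for every $\delta>0$,
$$N^\star\le\binom{n+d}d\le n^{(\theta(c)+\delta+o(1))\sqrt n/2}.$$

For $c<2$, cut $\mathscr K$ into $L^n$ equal cubes, with $L=\lceil8/c\rceil$. On each cube, use the Taylor polynomial of degree $m-1$ at its center. For $i\le2$ and large $n$, its $i$-th differential has error at most
$$\frac{(R/L)^{m-i}}{(m-i)!}\le2^{-m}.$$
Interpolation as above, with a small enough mesh, recovers this polynomial to any accuracy, uniformly in $f$, from at most $2^{n+m}$ exact evaluations. Lemma 14 gives $N^\star\le e^{O(n)}$.

For the lower bounds, take an algorithm for Problem 1 and keep just one output point with first coordinate greater than $-3/4$, if there is one. The functions constructed for Theorem 2 satisfy Lemma 10. On such a function, whenever the algorithm succeeds, this point exists and lies within $1/4$ of the critical point. Since $\lambda\le\gamma\kappa$ for large $n$, Theorem 2 with precision $1/4$ gives the lower bounds, for every $\delta>0$. ∎

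### 4.3 Uniform approximation

*Proof of Corollary 4.* The upper bounds follow from Theorem 3 and from the piecewise Taylor approximation above.

For the lower bounds, fix $\epsilon_1\in(\epsilon,1)$. Let $\mathscr Z$ be the orbit of one point of $\mathscr Q$ under sign changes, and put $\phi_z(y,x)=\epsilon_1B_z(x)$. Apply Lemma 11 with $f_0=0$ to the families $(\phi_z)$ and $(-\phi_z)$, which give the same law for $Z$.

With probability $1-o(1)$, both functions $f_\pm=\pm\phi_z+Z$ satisfy $\|f_\pm\|_m\le1$ and $\pm f_\pm(0,z)>\epsilon$. A uniform $\epsilon$-approximation of $f_\pm$ then has sign $\pm$ at $(0,z)$. For a successful algorithm, the laws of the outputs on $f_+$ and $f_-$ are therefore at total variation distance at least $1/3-o(1)$, for every $z$.

If $N\le n^{-6}/\mu$, Lemma 11(b) bounds the average of this distance by $2/\sqrt n$, which is a contradiction. Hence $N>n^{-6}/\mu$, and the values of $\mu$ in Lemma 9 give the lower bounds. ∎
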